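# THE IMPLICIT BIAS OF STOCHASTIC DYNAMICAL LOW-RANK TRAINING: A CRITICAL BATCH SIZE AT TWICE THE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of dynamical low-rank training (DLRT) does not say which minimizer is selected when there are many. We show that the selection depends on a block of the update that has so far been estimated as an error term. This block arises because the basis update and the Galerkin step share one minibatch. Under label noise, we derive the differential equation by which DLRT drifts along a manifold of minimizers. For quadratic losses and batch sizes up to the rank, it is the exact time reversal of the familiar drift towards flat minima. In a regression model whose inputs lie in a subspace, the solution of minimal norm is attracting if and only if the batch size is at most twice the rank. Beyond a second threshold, the drift drives the weights to infinity at constant loss.

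**Key words.** Dynamical Low-Rank Training (DLRT), Implicit Bias, Stochastic Gradient Descent, Label Noise, Batch Size

**MSC codes.** 68T07, 65K10, 65F55, 62L20, 34C29

## 1. Introduction.

Dynamical low-rank training [18] stores each layer of a neural network in factorized form and updates the factors with integrators from dynamical low-rank approximation [13]. Its standard version uses the rank-adaptive Basis-Update and Galerkin (BUG) integrator [4]. Hnatiuk, Kusch, Kusch, Gauger, and Walther [11] analyzed this method with stochastic gradients and proved convergence to stationarity once the bases are frozen. Descent and stationarity results have since been obtained for a parallel integrator [17] and for an augmented projector-splitting integrator [14]. These guarantees do not distinguish between minimizers, although two minimizers can behave very differently on new inputs.

The analysis in [11] contains one term whose expectation is left uncomputed. A single minibatch gradient $f$ determines both the new basis vectors $U^+,V^+$ and the coefficients in that basis. The update therefore contains the block $P_{U^+}fP_{V^+}$, whose three factors are dependent. In [11, (5.14)], this block is assumed to be small. We ask what it does to the trained layer.

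The block is normal to the low-rank manifold, so the truncation removes it to first order. We show that its second-order effect accumulates and can decide which minimizer is selected. With $q$ the rank and $s$ the batch size, our results are as follows.

1. *Slow flow.* For learning rate $h$, the iterates follow an explicit differential equation along the minimizers over $h^{-2}$ steps (Theorem 4.4). For quadratic losses and $s\le q$, it is gradient ascent on the trace of the Riemannian Hessian. Without the block, it is gradient descent at the same speed (Corollary 4.5).
2. *Dependence on the integrator.* Let the inputs of the layer lie in a proper subspace, and let this be the only source of non-uniqueness. Then the integrator of [14] selects the solution of minimal norm for every batch size. Under the parallel integrator, the norm of the slow flow tends to infinity for every batch size (Theorem 5.3).
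3. *Critical batch size.* For the BUG integrator in a regression model, the solution of minimal norm attracts if $s\le 2q$ and repels if $s>2q$ (Theorem 5.6). For isotropic inputs, we determine the long-time behavior from generic minimizers for every $s$ (Theorem 5.7).

The closest earlier results concern unconstrained stochastic gradient descent (SGD), which under label noise decreases the trace of the Hessian [3, 6]. Li, Wang, and Arora [16] derived the limiting equation by tracking the limit map of the gradient flow, following Katzenberger [12]. We use the same device. Consequences for factorized matrices are studied in [9, 15]. In sharpness-aware minimization, two substeps also share a minibatch, and the bias depends on the batch size [20]. On the low-rank side, [19] identifies several integrators as retractions, and [21] studies a curvature term caused by discarded singular values in the deterministic flow. To our knowledge, the selection among minimizers by stochastic DLRT has not been studied.

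Section 2 recalls the algorithms, and Section 3 expands a single step. The slow flow is derived in Section 4 and analyzed for inputs in a subspace in Section 5. Section 6 discusses the scope of the results.

## 2. Recap: Stochastic Dynamical Low-Rank Training.

Let $\mathcal M_q$ be the manifold of $m\times n$ matrices of rank $q$, where $m,n\ge 2q$. We use the Frobenius norm and scalar product, and write $\mathrm d$, $\operatorname{grad}$, and $\operatorname{Hess}$ for derivatives on $\mathcal M_q$ in the induced metric. For $Y=USV^\top\in\mathcal M_q$, where $U$ and $V$ have orthonormal columns, let $P_U=UU^\top$ and $P_U^\perp=I-P_U$. The projection onto the tangent space $\mathcal T_Y\mathcal M_q$ is

$$P(Y)Z=Z-P_U^\perp ZP_V^\perp .$$

The pseudoinverse is denoted by $\dagger$, and the best rank-$q$ approximation by $\mathcal R$. The map $\mathcal R$ is smooth wherever the singular values satisfy $\sigma_q>\sigma_{q+1}$.

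As in [11], we train one layer and keep the others fixed. The loss is $\mathcal L(W)=\mathbb E[l(Wx,y)]$, where $x$ is the input of the layer, $y$ is the label, and $l$ includes the later layers. Put $F=-\nabla\mathcal L$. A minibatch $\xi$ of $s$ independent samples gives the negative stochastic gradient

$$f(W)=\frac1s\sum_{i=1}^s\delta_ix_i^\top=\frac1s\Delta X^\top,\qquad \delta_i=-\nabla_1l(Wx_i,y_i).\tag{2.1}$$

Here $\Delta$ and $X$ have the columns $\delta_i$ and $x_i$.

Each step draws one fresh minibatch and uses it in all substeps. With $f=f(Y)$, the K- and L-steps compute $US+hfV$ and $VS^\top+hf^\top U$. The augmented bases are $U^*=[U\mid U^+]$ and $V^*=[V\mid V^+]$, where $U^+$ and $V^+$ are orthonormal bases of the ranges of

$$P_U^\perp fV\qquad\text{and}\qquad P_V^\perp f^\top U.\tag{2.2}$$

The S-step produces $Y^*=Y+hP_{U^*}fP_{V^*}$. Since $P_{U^+}fV=P_U^\perp fV$ and $U^\top fP_{V^+}=U^\top fP_V^\perp$, this reads

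$$Y^*=Y+h\big(P(Y)f+N\big)\tag{2.3}$$

with $N=P_{U^+}fP_{V^+}$. We call $N$ the *corner block*. The explicit Euler steps of two other integrators also have the form (2.3).

| Method | Corner block $N$ |
|---|---|
| BUG [4, 11, 18] | $P_{U^+}fP_{V^+}$ |
| Parallel [5], used in GeoLoRA [17] | $0$ |
| One-sided (the abc-PSI of [14]) | $P_{U^+}fP_V^\perp$ |

In all three methods, we obtain the next iterate from $Y^*$ by discarding the longest tail of singular values whose Euclidean norm is at most a fixed tolerance $\vartheta>0$. The iterates are denoted by $Y_t$, and the deterministic learning rates by $h_t\ge0$.

## 3. The Corner Block in a Single Step.

By (2.1), the two matrices in (2.2) have rank at most $\min\{q,\operatorname{rank}X\}$. We call a minibatch *generic at $Y$* if both attain this bound. The first lemma is the exactness property of randomized range finders [10] in our setting.

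**LEMMA 3.1.** *If $s\le q$ and the minibatch is generic at $Y$, then the BUG step has $N=P_U^\perp fP_V^\perp$, and hence $Y^*=Y+hf$.*

*Proof.* The range of $P_U^\perp f$ has dimension at most $\operatorname{rank}X$. It contains the range of $P_U^\perp fV$, which has this dimension. Thus $P_{U^+}f=P_U^\perp f$. In the same way, $fP_{V^+}=fP_V^\perp$. ∎

The effect of the truncation is described by the Weingarten map of $\mathcal M_q$ [1, 8]. For a matrix $Z$ and a normal vector $N$ at $Y$, put

$$\mathcal W_Y(Z,N)=(Y^\dagger)^\top Z^\top N+NZ^\top(Y^\dagger)^\top .$$

This is a tangent vector, and it depends on $Z$ only through $P(Y)Z$. We include the proof of the following standard facts.

**LEMMA 3.2.** *Let $\varphi$ be a smooth function on a neighborhood of $Y$ in $\mathcal M_q$. For a tangent vector $T$ and a normal vector $N$ at $Y$,*

$$\varphi(\mathcal R(Y+T+N))=\varphi(Y)+\mathrm d\varphi[T]+\tfrac12\operatorname{Hess}\varphi[T,T]+\mathrm d\varphi[\mathcal W_Y(T,N)]+O(\|T+N\|^3),\tag{3.1}$$

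*locally uniformly in $Y$. Moreover, for a fixed matrix $Z$,*

$$\operatorname{grad}_Y\|P(Y)Z\|^2=2\,\mathcal W_Y\big(Z,Z-P(Y)Z\big).\tag{3.2}$$

*Proof.* Let a dot denote the derivative in direction $T$. Then

$$\dot P_U=P_U^\perp TY^\dagger+(P_U^\perp TY^\dagger)^\top,\qquad \dot P_V=Y^\dagger TP_V^\perp+(Y^\dagger TP_V^\perp)^\top,$$

so that $\dot PN=\dot P_UN+N\dot P_V=\mathcal W_Y(T,N)$.

Let $\psi=\varphi\circ\mathcal R$. On $\mathcal M_q$, its Euclidean gradient is $g=\operatorname{grad}\varphi$, and therefore $\nabla^2\psi[T,T]=\operatorname{Hess}\varphi[T,T]$. Differentiating $g=Pg$ gives

$$\nabla^2\psi[T,N]=\langle\dot g,N\rangle=\langle g,\dot PN\rangle .$$

Finally, $\nabla^2\psi[N,N]=0$, because $\mathcal R(Y+N)=Y$ for small $N$. Taylor's formula yields (3.1).

For $N=Z-P(Y)Z$, the derivative of $\|P(Y)Z\|^2=\|Z\|^2-\|P_U^\perp ZP_V^\perp\|^2$ in direction $T$ is

$$2\langle\mathcal W_Y(T,N),Z\rangle=2\langle N,TY^\dagger Z+ZY^\dagger T\rangle .$$

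The right-hand side is symmetric in $T$ and $Z$, which proves (3.2). ∎

The corner block thus moves the iterate by $h^2\mathcal W_Y(f,N)$ along the manifold. Since $f$ and $N$ come from the same minibatch, this term need not have mean zero, even at a minimizer.

## 4. The Slow Flow along the Minimizers.

We make the following assumptions.

**ASSUMPTION 4.1.** *The loss $\mathcal L$ is of class $C^\infty$, and $\mathbb E[f]=F$. On every bounded set, $\|f\|$ and the Lipschitz constant of $f$ are bounded by a random variable $\Lambda(\xi)$ with $\mathbb E[\Lambda^4]<\infty$.*

**ASSUMPTION 4.2.** *There are a connected smooth embedded submanifold $\Gamma\subset\mathcal M_q$ and a constant $\nu>0$ such that every $Y\in\Gamma$ has the following properties.*

1. *$F(Y)=0$, and $\mathbb E[\langle f(Y),H\rangle^2]=\frac\nu s\nabla^2\mathcal L(Y)[H,H]$ for all $H$.*
2. *A vector $H\in\mathcal T_Y\mathcal M_q$ satisfies $\nabla^2\mathcal L(Y)[H,H]=0$ if and only if $H\in\mathcal T_Y\Gamma$.*
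3. *Almost every minibatch is generic at $Y$.*

The first two items are the usual setting for label noise [16]. The covariance identity holds for the squared loss when the labels are the outputs of the network plus independent, centered, isotropic noise. For a correctly specified likelihood, it is Fisher's identity. We do not assume that the normal component of $f$ is small or that the bases are frozen. Both assumptions are in force throughout this section.

**4.1. The Drift.** Let $P_\Gamma$ be the orthogonal projection onto $\mathcal T_Y\Gamma$. The *sharpness* of $Y\in\Gamma$ is

$$\mathcal H(Y)=\frac\nu s\operatorname{tr}\operatorname{Hess}\mathcal L(Y)=\mathbb E\big[\|P(Y)f(Y)\|^2\big].$$

The equality holds because, at a zero of $F$, the Riemannian Hessian is the restriction of $\nabla^2\mathcal L$ to the tangent space. We define the *slow flow* on $\Gamma$ by

$$\frac{dZ}{d\tau}=v(Z),\qquad v(Y)=-\frac14\operatorname{grad}_\Gamma\mathcal H(Y)+P_\Gamma\,\mathbb E\big[\mathcal W_Y(f,N)\big].\tag{4.1}$$

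We use the following consequence of Falconer's theorem [7]; see also [16, Sections 3 and 4.2]. Suppose that a $C^\infty$ function on an open subset of a Euclidean space has a manifold $\Gamma$ of local minimizers, and that the kernel of its Hessian is $\mathcal T\Gamma$. Then its gradient flow converges to a point of $\Gamma$ from every point of some neighborhood of $\Gamma$. The limit map is $C^\infty$, and its derivative on $\Gamma$ is $P_\Gamma$.

We apply this to $\mathcal L(\mathcal R(W))+\frac12\|W-\mathcal R(W)\|^2$, whose gradient flow restricts to $\dot Y=P(Y)F(Y)$ on $\mathcal M_q$. This gives a neighborhood $\mathcal O$ of $\Gamma$ in $\mathcal M_q$ and a smooth map $\Phi:\mathcal O\to\Gamma$ that fixes $\Gamma$ and satisfies

$$\mathrm d\Phi[PF]=0\ \text{ on }\mathcal O,\qquad \mathrm d\Phi=P_\Gamma\ \text{ on }\Gamma.\tag{4.2}$$

**LEMMA 4.3.** *At every $Y\in\Gamma$, one has $\mathrm d\Phi[Pf]=0$ almost surely. The function*

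$$u(Y)=\mathbb E\Big[\tfrac12\operatorname{Hess}\Phi[Pf,Pf]+\mathrm d\Phi[\mathcal W_Y(f,N)]\Big],\qquad Y\in\mathcal O,$$

*is continuous at every point of $\Gamma$ and equals $v$ there.*

*Proof.* By Assumption 4.2, $\mathbb E[\langle f,H\rangle^2]=0$ for $H\in\mathcal T_Y\Gamma$. This gives the first claim.

If a minibatch is generic at $Y$, then the matrices (2.2) have constant rank near $Y$. Their range projections, and hence $N$, are then continuous at $Y$. The integrand defining $u$ is $O(\Lambda^2)$, so continuity follows by dominated convergence.

Let $\varphi$ be an entry of $\Phi$. By (4.2), the function $\langle\operatorname{grad}\varphi,\operatorname{grad}\mathcal L\rangle$ vanishes on $\mathcal O$. We compute its Laplacian by Bochner's formula. On $\Gamma$, the terms containing $\operatorname{grad}\mathcal L$ vanish, including the Ricci term. There remains

$$0=2\langle\operatorname{Hess}\varphi,\operatorname{Hess}\mathcal L\rangle+\langle\operatorname{grad}\varphi,\operatorname{grad}\operatorname{tr}\operatorname{Hess}\mathcal L\rangle .$$

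The covariance of $Pf$ is $\frac\nu s\operatorname{Hess}\mathcal L$, and $\mathrm d\Phi=P_\Gamma$. Hence $\frac12\mathbb E[\operatorname{Hess}\Phi[Pf,Pf]]=-\frac14\operatorname{grad}_\Gamma\mathcal H$. ∎

In particular, $v$ is continuous, so (4.1) has local solutions. We will not need their uniqueness.

**4.2. Convergence to the Slow Flow.** Define the slow time $\tau_t=\sum_{i<t}h_i^2$. Given $\mathcal K\subset\Gamma$, let $\zeta\le\infty$ be the first index with $Y_t\notin\Phi^{-1}(\mathcal K)$.

**THEOREM 4.4.** *Consider any of the three methods. Let $\mathcal K\subset\Gamma$ be compact with $\sigma_q>\vartheta$ on $\mathcal K$, and let $T,\epsilon>0$. There is an $\eta>0$ such that, whenever $Y_0\in\mathcal M_q$ and*

$$\operatorname{dist}(Y_0,\mathcal K)+\sum_th_t^3\le\eta,$$

*the following statements hold together with probability at least $1-\epsilon$.*

1. *For all indices $t_0\le t_1\le\zeta$ with $\tau_{t_1}-\tau_{t_0}\le T$, there is a solution $Z$ of (4.1) such that $Y_t\in\mathcal O$ and*
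$$\|Y_t-\Phi(Y_t)\|+\|\Phi(Y_t)-Z(\tau_t)\|\le\epsilon\qquad\text{for }t_0\le t\le t_1.\tag{4.3}$$
2. *If $\zeta=\infty$ and $\sum_th_t^2=\infty$, then $\epsilon$ in (4.3) can be replaced by a quantity that tends to $0$ as $t_0\to\infty$.*

This covers $T/h^2$ steps with a small constant learning rate $h$. It also covers infinitely many steps with $h_t=h_0/\sqrt{t+1}$ and small $h_0$.

*Proof.* We may assume $\eta\le1$. The letters $c,c_1$ denote positive constants that do not depend on $\eta$, $Y_0$, or the learning rates.

*Localization.* Let $\mathcal U$ and $\mathcal U'$ consist of the points of $\mathcal M_q$ at distance at most $\rho$ and $2\rho$ from $\mathcal K$, respectively. Choose $\rho\le\vartheta$ so small that $\mathcal U'$ is a compact subset of $\mathcal O$ on which $\sigma_q\ge\vartheta+\rho$. Put $\ell=\mathcal L-\mathcal L|_\Gamma$. By Assumption 4.2, we can also arrange that $\ell$, $\|PF\|^2$, and $\|Y-\Phi(Y)\|^2$ are all comparable to $\operatorname{dist}(Y,\Gamma)^2$ on $\mathcal U'$. Take $\Lambda$ from Assumption 4.1 for a ball containing $\mathcal U'$ and $\Phi(\mathcal U')$.

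Suppose $Y_t\in\mathcal U$ and $h_t\Lambda_t\le\rho/2$. Then $\|Y^*-Y_t\|\le\rho/2$. The singular values of $Y^*$ beyond the $q$-th therefore have norm at most $\vartheta$, while $\sigma_q(Y^*)>\vartheta$. Thus $Y_{t+1}=\mathcal R(Y^*)\in\mathcal U'$, and (3.1) applies.

We modify the process by skipping every step with $h_t\Lambda_t>\rho/2$. By Markov's inequality, this changes it with probability at most $c\sum_th_t^3\le c\eta$. Expansions with remainder $O(h_t^2\Lambda_t^2)$ or $O(h_t^3\Lambda_t^3)$ remain valid on skipped steps, since there the remainder dominates the other increments. We stop the modified process at the first index $\zeta'$ with $Y_t\notin\mathcal U$.

*Distance to $\Gamma$.* Write $\ell_t=\ell(Y_t)$. For $t<\zeta'$,

$$\ell_{t+1}=\ell_t-h_t\langle PF,f\rangle+O(h_t^2\Lambda_t^2).$$

We square, take the conditional expectation $\mathbb E_t$, and use Young's inequality to obtain

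$$\mathbb E_t[\ell_{t+1}^2]\le(1-2c_1h_t)\ell_t^2+c(h_t^2\ell_t+h_t^4)\le(1-c_1h_t)\ell_t^2+ch_t^3 .$$

Hence $\ell_{t\wedge\zeta'}^2+c\sum_{i\ge t}h_i^3$ is a non-negative supermartingale, and for every $a>0$,

$$\mathbb P\Big(\sup_{t\le\zeta'}\ell_t\ge a\Big)\le\frac{c\eta}{a^2},\qquad \mathbb E\Big[\sum_{t<\zeta'}h_t\ell_t^2\Big]\le c\eta.\tag{4.4}$$

The supermartingale converges almost surely. If $\sum_th_t=\infty$, the second bound forces $\ell_t\to0$ almost surely on $\{\zeta'=\infty\}$.

*Motion along $\Gamma$.* Let $Z_t=\Phi(Y_t)$, and apply (3.1) to $\Phi$. The first-order term $h_t\,\mathrm d\Phi[Pf]$ has conditional mean zero by (4.2). Comparing it with its value at $Z_t$, which vanishes by Lemma 4.3, we see that its norm is at most $ch_t\Lambda_t\sqrt{\ell_t}$. The second-order term has conditional mean $h_t^2u(Y_t)$ and norm at most $ch_t^2\Lambda_t^2$. Therefore

$$Z_t=Z_0+\sum_{i<t}h_i^2u(Y_i)+e_t\qquad(t\le\zeta'),\tag{4.5}$$

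where $e_t$ is a martingale plus a sum of remainders $O(h_i^3\Lambda_i^3)$. By (4.4), the variance of the martingale is at most

$$c\,\mathbb E\sum_{t<\zeta'}(h_t^2\ell_t+h_t^4)\le c\,\mathbb E\sum_{t<\zeta'}(h_t\ell_t^2+h_t^3)\le c\eta .$$

The expected norms of the remainders sum to at most $c\eta$. Thus $e_{t\wedge\zeta'}$ converges almost surely, and Doob's inequality gives $\mathbb E[\sup_{t\le\zeta'}\|e_t\|]\le c\sqrt\eta$.

*Conclusion.* Fix $\epsilon'\in(0,\rho)$. For small $\eta$, with probability at least $1-\epsilon$, no step is skipped and $h_t$, $\|e_t\|$, and $\|Y_t-Z_t\|$ are at most $\epsilon'$ for all $t\le\zeta'$. On this event, $Y_t\notin\mathcal U$ implies $Z_t\notin\mathcal K$, so $\zeta\le\zeta'$.

By Lemma 4.3 and compactness of $\mathcal K$, we have $\|u(Y_i)-v(Z_i)\|\le\omega(\epsilon')$ for $i<\zeta$, where $\omega(\epsilon')\to0$ as $\epsilon'\to0$. On each window in the statement, (4.5) gives

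$$\Big\|Z_t-Z_{t_0}-\sum_{i=t_0}^{t-1}h_i^2v(Z_i)\Big\|\le2\epsilon'+T\omega(\epsilon').\tag{4.6}$$

If $\epsilon'$ is small enough, every such sequence lies within $\epsilon/2$ of a solution of (4.1). Otherwise, take counterexamples with $\epsilon'\to0$. The sums in (4.6), interpolated in slow time, are uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence of the counterexamples converges uniformly to a curve in $\mathcal K$, and this curve solves (4.1). Peano's theorem extends it slightly beyond the limiting window, which gives a contradiction. This proves the first statement.

In the situation of the second statement, $h_t\to0$, $Y_t-Z_t\to0$, and $e_t$ converges. The same argument then applies to late windows with arbitrarily small $\epsilon'$. ∎

For the parallel method, (4.1) is the Riemannian counterpart of the flow in [16]. The corner block contributes a term of the same order, which can reverse this flow.

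**COROLLARY 4.5.** *Suppose that $\nabla^2\mathcal L$ is constant on $\Gamma$, as it is for a quadratic loss. Then*

$$v(Y)=P_\Gamma\,\mathbb E\Big[\mathcal W_Y\big(f,\,N-\tfrac12P_U^\perp fP_V^\perp\big)\Big].\tag{4.7}$$

*In particular, the parallel method has $v=-\frac14\operatorname{grad}_\Gamma\mathcal H$, while the BUG method with $s\le q$ has $v=+\frac14\operatorname{grad}_\Gamma\mathcal H$.*

*Proof.* The covariance of $f$ is constant on $\Gamma$, so $\mathcal H(Y')=\mathbb E[\|P(Y')f(Y)\|^2]$ for $Y,Y'\in\Gamma$. By (3.2),

$$\operatorname{grad}_\Gamma\mathcal H=2P_\Gamma\,\mathbb E\big[\mathcal W_Y(f,P_U^\perp fP_V^\perp)\big].$$

Insert this into (4.1) and use Lemma 3.1. ∎

We now transfer the long-time behavior of (4.1) to the iterates, by an argument in the spirit of [2]. Fix $\bar Y\in\Gamma$. We say that a property holds for *long runs from $\bar Y$* if, for every $\epsilon>0$, there is an $\eta>0$ such that it has probability at least $1-\epsilon$ whenever

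$$Y_0\in\mathcal M_q,\qquad \|Y_0-\bar Y\|+\sum_th_t^3\le\eta,\qquad \sum_th_t^2=\infty .$$

We say that long runs *escape* if, for each $R>0$, the following holds for long runs: some iterate satisfies $\|Y_t\|\ge R$ and $\operatorname{dist}(Y_t,\Gamma)\le1/R$. Here $\eta$ may depend on $R$.

**COROLLARY 4.6.** *Let $\sigma_q>\vartheta$ on $\Gamma$.*

1. *Let $\mathcal D\subset\Gamma$ be open, and let $\mathcal V:\mathcal D\to[0,\infty)$ be continuous with compact sublevel sets. Suppose that, along every solution of (4.1), $\mathcal V$ is strictly decreasing wherever it is positive. Then $Y_t-\Phi(Y_t)\to0$ and $\mathcal V(\Phi(Y_t))\to0$ for long runs from any $\bar Y\in\mathcal D$.*
2. *Let $\Gamma$ be closed in $\mathbb R^{m\times n}$. If $\|Z(\tau)\|\to\infty$ as $\tau\to\infty$, uniformly over the solutions starting near $\bar Y$, then long runs from $\bar Y$ escape.*

*Proof.* For the first part, put $c=\mathcal V(\bar Y)+2$ and apply Theorem 4.4 with $\mathcal K=\{\mathcal V\le c+1\}$ and $T=2$. For $a\in(0,1]$, the solutions on $[0,1]$ that start in $\{a\le\mathcal V\le c+2\}$ form a compact set. Along each of them, $\mathcal V$ therefore drops by at least some $\mu(a)>0$.

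Divide the indices into consecutive windows of slow length between $1$ and $2$. On a window, stopped at $\zeta$, let $\omega\le1$ bound $|\mathcal V(\Phi(Y_t))-\mathcal V(Z(\tau_t))|$. If $\mathcal V(\Phi(Y_t))$ starts at $\mathcal V_0$, it stays at most $\mathcal V_0+2\omega$. At the end of a complete window, it is at most

$$\max\{a+\omega,\ \mathcal V_0+2\omega-\mu(a)\}.$$

By (4.3), we can arrange $2\omega<\min\{1,\mu(1)\}$ on all windows. Taking $a=1$, we see inductively that every window starts with $\mathcal V_0\le c$ and that $\zeta=\infty$. Then $\omega\to0$, so $\limsup_t\mathcal V(\Phi(Y_t))\le a$ for every $a$.

For the second part, let $R\ge\|\bar Y\|+1$ and $\mathcal K=\Gamma\cap\{\|Y\|\le R+1\}$. Choose $T$ such that the solutions starting near $\bar Y$ have norm above $R+2$ from time $T-1$ on. For small $\epsilon$, (4.3) with $t_0=0$ forces $\zeta<\infty$, and $Y_\zeta$ has the required properties. ∎

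## 5. Layers with Inputs in a Subspace.

Let the inputs $x$ lie in a subspace $\mathcal X\subset\mathbb R^n$ of dimension $d<n$. This happens when features are redundant or when the layer is wider than the number of training inputs. Let $Q$ be the orthogonal projection onto $\mathcal X^\perp$. The loss does not depend on $YQ$, which is the response of the layer to directions absent from the data.

Since $fQ=0$, full-rank SGD leaves this response unchanged. The projected gradient flow conserves $\|YQ\|$, because $Y^\top P(Y)F\,Q=Y^\top FQ=0$. For two of the stochastic methods, there is an elementary pathwise statement.

**LEMMA 5.1.** *For any loss, learning rate, and tolerance, a step of the one-sided method satisfies $\|Y_{t+1}z\|\le\|Y_tz\|$ for all $z\in\mathcal X^\perp$. So does a BUG step under the hypotheses of Lemma 3.1.*

*Proof.* Here $Y^*$ equals $Y_t+hP_{U^*}f$ or $Y_t+hf$, so $Y^*z=Y_tz$. The truncation multiplies $Y^*$ from the left by an orthogonal projection. ∎

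**5.1. General Losses.** Let $W_*=U_*S_*V_*^\top$ be the singular value decomposition of a minimizer of rank $q$ with $W_*Q=0$. The matrices of rank $q$ that agree with $W_*$ on $\mathcal X$ form the affine space

$$\Gamma=\big\{Y_J=U_*S_*(V_*+J)^\top:\ J\in\mathbb R^{n\times q},\ QJ=J\big\}.\tag{5.1}$$

We have $\|Y_J\|^2=\|W_*\|^2+\|JS_*\|^2$, so $W_*$ is the element of minimal norm. Also $\sigma_q(Y_J)\ge\sigma_q(W_*)$. From now on, we fix $\vartheta<\sigma_q(W_*)$. In this subsection, Assumptions 4.1 and 4.2 are supposed to hold for (5.1).

The matrix $\Delta$ is the same at all points of $\Gamma$. At $Y_J$, define

$$C=(I+J^\top J)^{-1},\quad A=V_*^\top X,\quad \tilde X=P_V^\perp X,\quad \Omega=\Delta^\top U_*,\quad G=\Delta^\top P_{U_*}^\perp\Delta .$$

**LEMMA 5.2.** *The slow flow on (5.1) is*

$$\frac{dJ}{d\tau}=\frac1{2s^2}\,\mathbb E\big[JCA\,(I-2\Pi)\,GA^\top\big]\,CS_*^{-2}.\tag{5.2}$$

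*Here $\Pi=0$ for the parallel method, $\Pi=I$ for the one-sided method, and $\Pi=\Omega(\tilde X\Omega)^\dagger\tilde X$ for the BUG method. For the BUG method with $s\le q$, one may also take $\Pi=I$.*

*Proof.* The Hessian is constant on $\Gamma$, so (4.7) applies. The projection $P_\Gamma Z=P_{U_*}ZQ$ annihilates the second term of $\mathcal W_Y$. Hence

$$v^\top=Q\,\mathbb E\big[(N-\tfrac12P_U^\perp fP_V^\perp)^\top fY^\dagger\big].$$

The columns of $V^+$ span the range of $\tilde X\Omega$, so $P_{V^+}X=\tilde X\Omega(\tilde X\Omega)^\dagger\tilde X$. Moreover, $P_{U^+}fY^\dagger=P_U^\perp fY^\dagger$. In each case, (2.1) and, where applicable, Lemma 3.1 therefore give

$$N^\top fY^\dagger=s^{-2}\tilde X\Pi GX^\top Y^\dagger .$$

The same formula with $\Pi=I$ holds for $P_U^\perp fP_V^\perp$ in place of $N$.

Now $P_V=(V_*+J)C(V_*+J)^\top$ and $Y^\dagger=(V_*+J)CS_*^{-1}U_*^\top$. Since $QX=0$, we get

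$$Q\tilde X=-JCA,\qquad X^\top Y^\dagger=A^\top CS_*^{-1}U_*^\top .$$

Comparing with $v^\top=\frac{dJ}{d\tau}S_*U_*^\top$ proves the claim. ∎

**THEOREM 5.3.** *The following holds on (5.1).*

1. *For the one-sided method with any $s$, and for the BUG method with $s\le q$, every solution of the slow flow converges exponentially to $W_*$. Long runs from any point of $\Gamma$ converge to $W_*$.*
2. *For the parallel method with any $s$, every solution with $J(0)\ne0$ satisfies $\|Y_{J(\tau)}\|\ge c\tau^{1/4}$ for some $c>0$. Long runs from any point of $\Gamma\setminus\{W_*\}$ escape.*

*Proof.* Let $\Xi=s^{-2}\mathbb E[AGA^\top]$. For $z\ne0$, we have $z^\top\Xi z=\mathbb E[\|P_{U_*}^\perp fV_*z\|^2]$. This is positive by Assumption 4.2. Indeed, for a unit vector $e$ orthogonal to the columns of $U_*$, the matrix $e(V_*z)^\top$ is tangent to $\mathcal M_q$ at $W_*$, but not to $\Gamma$.

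Put $p=\|JS_*\|^2$. By (5.2),

$$\frac{dp}{d\tau}=\mp\operatorname{tr}(JC\,\Xi\,CJ^\top),$$

with the upper sign in the first case and the lower sign in the second. Since $\|JC\|\ge\|J\|/(1+\|J\|^2)$, the trace is at least $cp/(1+p)^2$. The right-hand side of (5.2) is bounded, so solutions exist for all times. Integrating the differential inequality gives the claims about the flow. Corollary 4.6, with $\mathcal V=p$ in the first case, gives the claims about the iterates. ∎

For the BUG method, $\Pi$ is a projection of $\mathbb R^s$ of rank $\min\{q,\operatorname{rank}X\}$. If $\operatorname{rank}X\ge q$, the matrix $I-2\Pi$ in (5.2) is thus a reflection with trace $s-2q$. The $q$ combinations of samples that enter the L-step act with one sign, and the remaining $s-q$ act with the other. We now evaluate this balance in a regression model.

**5.2. The Critical Batch Size.** For the rest of this section, we consider the BUG method in the following setting.

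**ASSUMPTION 5.4.** *The loss is $l(Wx,y)=\frac12\|Wx-y\|^2$, and $2q\le d<n$. The data are*

$$x=V_*a+b,\qquad y=W_*x+\varepsilon,$$

*with independent $a$, $b$, and $\varepsilon$. Here $a\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $\varepsilon\sim\mathcal N(0,\nu I_m)$. The vector $b$ has a finite eighth moment and a density on the orthogonal complement of the range of $V_*$ in $\mathcal X$.*

This implies Assumptions 4.1 and 4.2. The moment bounds are immediate. On $\Gamma$ we have $\delta_i=\varepsilon_i$, which gives the covariance identity. Next, $\nabla^2\mathcal L[H,H]=\mathbb E[\|Hx\|^2]$ vanishes exactly if $H=HQ$. A tangent vector at $Y_J$ has $P_{U_*}^\perp H=K(V_*+J)^\top$ for some $K$, and $H=HQ$ forces $K=0$. Thus $H\in\mathcal T\Gamma$. Finally, write $X=V_*A+B$. Then

$$\tilde X^\top\tilde X=A^\top(I-C)A+B^\top B.\tag{5.3}$$

The matrices $P_{U_*}^\perp\Delta A^\top$ and $B\Omega$ almost surely have rank $\min\{q,s\}$. By (5.3), so does $\tilde X\Omega$, and the minibatch is generic.

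Theorem 5.3 covers $s\le q$, so let $s>q$. Choose an orthogonal $s\times s$ matrix $[O_1\mid O_2]$, depending only on $\Omega$, such that the $q$ columns of $O_1$ span the range of $\Omega$. The matrix $G_0=O_1^\top B^\top BO_1$ is almost surely positive definite. Let $\alpha_1,\dots,\alpha_q\sim\mathcal N(0,I_q)$ be independent of each other and of $G_0$. For $\gamma_1,\dots,\gamma_q\ge0$, define

$$\pi_i(\gamma_1,\dots,\gamma_q)=\mathbb E\Big[\gamma_i\,\alpha_i^\top\Big(G_0+\sum_j\gamma_j\alpha_j\alpha_j^\top\Big)^{-1}\alpha_i\Big].\tag{5.4}$$

The integrand lies in $[0,1]$. Hence $\pi_i$ is continuous. It is positive exactly when $\gamma_i>0$, and it is non-increasing in $\gamma_j$ for $j\ne i$.

**LEMMA 5.5.** *Let $s>q$, and let $M=\Sigma^{1/2}(I-C)\Sigma^{1/2}$ have the eigenvalues $\gamma_i$. With $\kappa=(m-q)\nu/(2s^2)$, the slow flow is*

$$\frac{dJ}{d\tau}=\kappa\,JC\,\Sigma^{1/2}\big[(s-2q)I-2(s-q)\Psi\big]\Sigma^{1/2}\,CS_*^{-2},\tag{5.5}$$

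*where $\Psi$ is diagonal with the entries (5.4) in every orthonormal eigenbasis of $M$.*

*Proof.* The matrix $G$ is independent of $(X,\Omega)$ and has mean $(m-q)\nu I$. We may therefore replace it by its mean in (5.2).

Write $A=\Sigma^{1/2}\hat A$ and $A_j=\hat AO_j$. The matrices $A_1$ and $A_2$ are standard Gaussian, and they are independent of each other and of $(B,\Omega)$. We have $\Pi=O_1(\tilde XO_1)^\dagger\tilde X$ and $\Pi O_1=O_1$. Inserting $\hat A^\top=O_1A_1^\top+O_2A_2^\top$ and using (5.3), we obtain

$$\hat A\Pi\hat A^\top=A_1A_1^\top+A_1\big(A_1^\top MA_1+G_0\big)^{-1}\big(A_1^\top MA_2+O_1^\top B^\top BO_2\big)A_2^\top .$$

After multiplication by $M^{1/2}$ from the left, this is integrable, since

$$\|M^{1/2}\hat A\Pi\|\le\|\tilde X\Pi\|=\|P_{V^+}X\|\le\|X\|.$$

We integrate first over $A_2$, using $\mathbb E[A_2]=0$ and $\mathbb E[A_2A_2^\top]=(s-q)I$. This yields

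$$\mathbb E\big[M^{1/2}\hat A\Pi\hat A^\top\big]=\big(qI+(s-q)\Psi\big)M^{1/2},$$

where

$$\Psi=\mathbb E\big[M^{1/2}A_1(A_1^\top MA_1+G_0)^{-1}A_1^\top M^{1/2}\big].$$

In an eigenbasis of $M$, the diagonal entries of $\Psi$ are (5.4). The other entries vanish, because changing the sign of one row of $A_1$ preserves its law and leaves $A_1^\top MA_1$ unchanged. In particular, $\Psi$ commutes with $M$, and

$$\mathbb E\big[M^{1/2}\hat A(I-2\Pi)\hat A^\top\big]=M^{1/2}\big[(s-2q)I-2(s-q)\Psi\big].$$

The matrices $JC\Sigma^{1/2}$ and $M^{1/2}$ have the same kernel, so the former is a left multiple of the latter. This gives (5.5). ∎

This lemma locates the critical batch size.

**THEOREM 5.6.** *Let Assumption 5.4 hold.*

1. *If $s\le2q$, every solution of the slow flow converges to $W_*$. Long runs of the BUG method from any point of $\Gamma$ converge to $W_*$.*
2. *If $s>2q$, there is an $r>0$ such that $\|Y_J-W_*\|$ is strictly increasing along the slow flow whenever it lies in $(0,r]$. In particular, no solution with $J(0)\ne0$ converges to $W_*$.*

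*Proof.* By Theorem 5.3, we may assume $s>q$. Put $p=\|JS_*\|^2=\|Y_J-W_*\|^2$ and $\hat J=JC\Sigma^{1/2}$. By (5.5),

$$\frac{dp}{d\tau}=2\kappa\Big((s-2q)\|\hat J\|^2-2(s-q)\operatorname{tr}(\hat J\Psi\hat J^\top)\Big).\tag{5.6}$$

The rows of $\hat J$ lie in the range of $M$, on which $\Psi$ is positive definite. For $s\le2q$, the right-hand side of (5.6) is therefore negative for all $J\neq0$. Since it is continuous, $p\to0$. Corollary 4.6 applies with $\mathcal V=p$.

As $J\to0$, we have $M\to0$ and hence $\Psi\to0$. For $s>2q$, the right-hand side of (5.6) is thus positive for all small $J\ne0$. ∎

The threshold does not depend on the dimensions, the noise level, the singular values of $W_*$, the covariance $\Sigma$, or the law of $b$.

**5.3. Beyond the Critical Batch Size.** For $\Sigma=I$, we can determine where the flow goes when $s>2q$. Let $k=\min\{q,n-d\}$, and let $\mathcal D\subset\Gamma$ be the open dense set on which $J$ has its maximal rank $k$. On $\mathcal D$, denote the nonzero eigenvalues of $J^\top J$ by $\lambda_1\ge\dots\ge\lambda_k$. Then

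$$\lambda_i=\tan^2\theta_i,\qquad \gamma_i=\frac{\lambda_i}{1+\lambda_i}=\sin^2\theta_i,$$

where the $\theta_i$ are the nonzero principal angles between the row spaces of $Y_J$ and $W_*$.

Let $g(\gamma)=\pi_1(\gamma,\dots,\gamma,0,\dots,0)$, with $k$ entries equal to $\gamma$. By symmetry,

$$g(\gamma)=\frac1k\,\mathbb E\big[\operatorname{tr}\big(\gamma G_1(G_0+\gamma G_1)^{-1}\big)\big],\qquad G_1=\sum_{j\le k}\alpha_j\alpha_j^\top .$$

Thus $g$ is continuous and strictly increasing, with $g(0)=0$. Put

$$\chi(\gamma)=s-2q-2(s-q)g(\gamma).$$

**THEOREM 5.7.** *Let Assumption 5.4 hold with $\Sigma=I$, and let $s>2q$. Consider solutions of the slow flow and long runs of the BUG method from a point of $\mathcal D$.*

1. *If $\chi(1)<0$, then $\theta_1,\dots,\theta_k$ all converge to the unique $\theta_*\in(0,\pi/2)$ with $\chi(\sin^2\theta_*)=0$. This holds for every solution and for long runs.*
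2. *If $\chi(1)\ge0$, then along every solution all $k$ angles tend to $\pi/2$ and $\|Y_J\|\to\infty$. Long runs escape. If $\chi(1)>0$, then $\|Y_{J(\tau)}\|$ is of exact order $\tau^{1/4}$.*

*If $x$ is standard Gaussian on $\mathcal X$ and $n-d\ge q$, the second case occurs if and only if*

$$(s-2q)(d-2q)\ge2q^2.\tag{5.7}$$

*Proof.* Solutions exist for all times, since the right-hand side of (5.5) is bounded. Put $\beta_i=s-2q-2(s-q)\pi_i$.

The ordered eigenvalues of $J^\top J$ are locally Lipschitz in $\tau$. By first-order perturbation theory, at almost every time the derivative of $\lambda_i$ equals $o^\top\frac d{d\tau}(J^\top J)\,o$ for some corresponding unit eigenvector $o$. This vector is also an eigenvector of $C$ and $\Psi$. Hence (5.5) gives

$$\frac{d\lambda_i}{d\tau}=w_i\,\frac{\lambda_i}{(1+\lambda_i)^2}\,\beta_i,\qquad w_i=2\kappa\,o^\top S_*^{-2}o.\tag{5.8}$$

The weights $w_i$ lie between two positive constants, and the $\beta_i$ are bounded. In particular, solutions stay in $\mathcal D$.

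Since $\pi_i$ is non-increasing in the other variables, we have $\pi_1\ge g(\gamma_1)$ and $\pi_k\le g(\gamma_k)$. Therefore

$$\beta_1\le\chi(\gamma_1),\qquad \beta_k\ge\chi(\gamma_k).\tag{5.9}$$

Suppose $\chi(1)<0$, and put $\lambda_*=\tan^2\theta_*$. By (5.8) and (5.9), $\lambda_1$ strictly decreases while it is above $\lambda_*$, and $\lambda_k$ strictly increases while it is below $\lambda_*$. The function

$$\mathcal V=\max\{\log(\lambda_1/\lambda_*),\ \log(\lambda_*/\lambda_k)\}$$

is non-negative and has compact sublevel sets in $\mathcal D$. Its rate of decrease is bounded away from zero on each set $\{a\le\mathcal V\le a'\}$ with $a>0$. Thus $\mathcal V\to0$ along solutions, and Corollary 4.6 gives the claim for long runs.

Suppose $\chi(1)\ge0$. Then $\chi>0$ on $[0,1)$. By (5.8) and (5.9), $\lambda_k$ increases to infinity, locally uniformly in the initial value. Corollary 4.6 shows that long runs escape. If $\chi(1)>0$, then for large $\tau$ the derivative of $\lambda_k^2$ is bounded below by a positive constant, and that of $\lambda_1^2$ is bounded above. Hence all $\lambda_i$ are of order $\tau^{1/2}$.

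For standard Gaussian inputs, $G_0+G_1$ is a sum of $d-q+k$ independent matrices $\alpha\alpha^\top$ with $\alpha\sim\mathcal N(0,I_q)$. The corresponding numbers $\alpha^\top(G_0+G_1)^{-1}\alpha$ are exchangeable and sum to $q$. Thus $g(1)=q/(d-q+k)$. For $k=q$, the condition $\chi(1)\ge0$ becomes (5.7). ∎

For example, take $q=10$, $n=200$, and standard Gaussian inputs on a subspace of dimension $d=100$. Batch sizes up to $20$ lead to the solution of minimal norm. Batch sizes $21$ and $22$ tilt the row space out of the span of the data by a fixed angle. From batch size $23$ on, the weights escape.

*Remark* 5.8. Under Assumption 5.4, the non-adaptive variant in [11] behaves like the parallel method. Its step is

$$Y'=P_{U_1}\big(Y+hf(P_{U_1}YP_{V_1})\big)P_{V_1},$$

where $U_1$ and $V_1$ span the ranges of the results of the K- and L-steps. By [19, Proposition 1], $P_{U_1}(Y+hPf)P_{V_1}$ is a second-order retraction, so it agrees with $\mathcal R(Y+hPf)$ up to third order. Also $P_{U_1}(f-Pf)P_{V_1}=O(h^2\Lambda^3)$. Since $f(Y+H)=f(Y)-\frac1sHXX^\top$, it follows that

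$$Y'=\mathcal R(Y+hPf)-\frac{h^2}sP_UfP_V^\perp XX^\top P_V+O(h^3\Lambda^3).$$

The additional term has mean zero on $\Gamma$, where $\mathbb E[f\mid X]=0$. The proof of Theorem 4.4 therefore applies with the drift of the parallel method. For $s\le2q$, switching off the basis augmentation thus turns convergence to $W_*$ into escape, although the rank is constant in both cases.

## 6. Conclusion and Further Research.

We have computed the long-time effect of the block that a shared minibatch creates in the BUG integrator. For quadratic losses and small batches, it reverses the drift towards flat minima. In the regression model of Section 5, it makes the solution of minimal norm attracting exactly up to batch size $2q$. Integrators that approximate the same projected gradient flow can therefore produce very different layers. Among the three considered here, only the one-sided method selects the solution of minimal norm for every batch size.

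The results have several limitations. Apart from Lemma 5.1, the long-time statements concern small learning rates and runs that start near the minimizers, and their constants depend on the smallest singular value. Divergence to infinity is proved for the slow flow. For the iterates, we prove that any prescribed norm is reached with high probability if the learning rates are small enough. The value $2q$ relies on the independence and noise hypotheses of Assumption 5.4. Formula (5.2) holds without them, and evaluating it for hidden layers is a natural next step. It would also be useful to know how momentum, weight decay, and several S-steps per basis update move the threshold.
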